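# Wide Random Feature Layers Span the Polynomials: Exact Approximation Error and Risk in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, the approximation theory of random feature models consists mostly of upper bounds on rates and of worst-case lower bounds. These do not determine the error for a given target, or how it depends on the activation and the weight distribution. In this paper, we determine both for a class of entire activations that includes the cosine, GELU, erf and Gaussian. We first prove that the span of $m$ random neurons on $[-1,1]^d$ lies between the polynomials of degrees $(1-o(1))k$ and $(1+o(1))k$, where $k=(d!\,m)^{1/d}$, up to superexponentially small errors. For Fourier features with rescaled bounded frequencies, this holds if and only if the scale is $o(m^{1/d})$. We then derive two-sided error bounds for every target, exact leading constants and an inverse theorem, with no restriction on the output weights. Finally, we obtain the exact asymptotic risk of least squares on $n$ uniform samples. The risk explodes at width $\sqrt n$, up to logarithmic factors, long before the interpolation threshold.

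## 1 Introduction

Random feature models draw the hidden layer of a shallow network at random and fit only the output weights. They are used as approximate kernel machines (Rahimi and Recht, 2007), as extreme learning machines (Huang et al., 2006), as trial spaces for differential equations, and as tractable models of wide networks. Since training is linear, what such a model can represent is decided by one random object, the span of its $m$ neurons.

Recent work shows that this span approximates smooth functions well. For example, Ming and Yu (2026) obtain the rate $(m/\log m)^{-s/d}$ for Fourier features and targets of Sobolev smoothness $s$, using leverage-score sampling or a growing frequency window. Results of this type are one-sided. The corresponding lower bounds count dimensions, so they only show that some member of a class is hard. They leave open whether random features exploit the structure of a particular target. They also do not say whether one activation or weight distribution is better than another. Mao et al. (2026) point out the lack of theory on how the sampling range affects convergence.

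The span itself has been identified in two limits. One is $d\to\infty$ with $m$ a fixed power of $d$ (Ghorbani et al., 2021). The other is the flat limit, where $m$ is fixed and the weights tend to zero (de Boor and Ron, 1990; Driscoll and Fornberg, 2002). Both produce polynomials of bounded degree. Neither covers the limit in which the model converges to its target, with the problem fixed and the width growing. This leads to the following question:

> *In a fixed dimension, which functions does a wide random layer span, and what is its exact error on a given target?*

**Main contributions.** We answer this question for entire activations with regularly decaying Taylor coefficients.

We show that the span is asymptotically the space of polynomials of the same dimension. It nearly contains all polynomials of degree $(1-\eta)(d!\,m)^{1/d}$, and it is nearly contained in those of degree $(1+\eta)(d!\,m)^{1/d}$. The second inclusion is the harder one, since it must exclude every cancellation among the neurons, with coefficients of any size. The result allows weights that grow with $m$, and for Fourier features we find the exact range of admissible scales.

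It follows that the error on each individual target is the error of polynomial approximation, whatever the activation and the weight distribution. For instance, the best uniform error on a single ReLU neuron $\max\{u\cdot x,0\}$ is almost surely
$$
(1+o(1))\,\frac{\beta\,\|u\|_1}{2\,(d!\,m)^{1/d}},\qquad \beta=0.2801\ldots
$$

We also determine the risk of least squares on the random features when $m^2\log m=o(n)$. At slightly larger widths, the risk exceeds every power of $n$.

### 1.1 Related Literature

**Approximation with a fixed hidden layer:** Mhaskar (1996) obtained optimal Sobolev rates by choosing weights that emulate polynomials. Fabiani (2025) studied exponential convergence of random networks through a comparison with polynomials. Rates for prescribed or sampled weights are proved by Liu et al. (2025) for powers of ReLU, by Fu and Wang (2026) for sigmoidal activations, by Li et al. (2026a,b) for analytic activations, and by Ming and Yu (2026) for Fourier features. Existing lower bounds restrict the output weights (Yehudai and Shamir, 2019) or use dimension and symmetry arguments (Barron, 1993; Kamath et al., 2020; Hsu et al., 2021). To our knowledge, no earlier result gives the exact asymptotic error of a random layer on individual targets in fixed dimension.

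**Equivalence with polynomials:** The statement closest to ours is that of Ghorbani et al. (2021). On the sphere, as $d\to\infty$ with $d^{\ell+\delta}\le m\le d^{\ell+1-\delta}$, random features fit the degree-$\ell$ part of the target. In the flat limit, one factors the features into a Vandermonde matrix and a graded diagonal matrix; see also Barthelmé and Usevich (2021). We use this factorization too, but our Vandermonde matrix grows, and its least singular value becomes the main issue. In one dimension, Yarotsky (2013) compared interpolation by exponentials and Gaussians with polynomial interpolation.

## 2 Preliminaries

**Problem Formulation.** Fix $d\ge1$ and let $\mathcal X=[-1,1]^d$. Let $(w_i,b_i)$, $i\geq 1$, be independent copies of $(w,b)\in\mathbb R^d\times\mathbb R$. For an activation $\sigma$ and a deterministic scale $R_m>0$, define
$$
\varphi_i(x)=\sigma(R_m\,w_i\cdot x+b_i),\qquad V_m=\operatorname{span}\{\varphi_1,\dots,\varphi_m\}.
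$$
The basic case is $R_m=1$. For real $t\ge0$, let $\mathcal P_t$ be the polynomials of total degree at most $t$, and let $D_t=\dim\mathcal P_t$. Throughout,
$$
k=(d!\,m)^{1/d},
$$
so that $D_{ak}\ge a^dm$ and $D_{ak}/m\to a^d$ for each $a>0$. In a given norm, we compare
$$
e_m(f)=\inf_{v\in V_m}\|f-v\|\qquad\text{and}\qquad E_t(f)=\inf_{P\in\mathcal P_t}\|f-P\|.
$$

**Polynomial Approximation.** Much is known about $E_t$. We record three facts for later use.

**Proposition 1 (Classical Asymptotics).** *Let $d=1$ and use the uniform norm.*

1. *(Kink) $tE_t(|x|)\to\beta=0.2801\ldots$*
2. *(Analytic target) $\limsup_t E_t(f)^{1/t}=1/\rho(f)$. Here $\rho(f)$ is the supremum of the sums of the semi-axes of the ellipses with foci $\pm1$ inside which $f$ extends analytically.*
3. *(Lipschitz class) The supremum of $E_t(f)$ over 1-Lipschitz $f$ is $(1+o(1))\pi/(2t)$.*

The first is due to Bernstein (1914) and the third to Nikolskii (1946). For the second, see DeVore and Lorentz (1993).

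**Model Assumptions.**

**Assumption 1 (Sampling).** The variables $w$ and $b$ are independent and have bounded densities, and $\mathbb E\,e^{c(|w|+|b|)}<\infty$ for some $c>0$.

**Assumption 2 (Activation).** We have $\sigma(z)=\sum_j a_jz^j$ with real $a_j$, and there are $\kappa>0$ and $C\geq 1$ such that for all $j\ge0$,
$$
|a_j|\le C^{j+1}(j!)^{-\kappa},\qquad \max\{|a_j|,|a_{j+1}|\}\ge C^{-j-1}(j!)^{-\kappa}.
$$

Assumption 1 covers Gaussian and uniform initialization. The weights need not be centered or isotropic, and their support need not contain the origin. Assumption 2 holds with $\kappa=1$ for $\cos$, $\sin$ and $\exp$. It holds with $\kappa=1/2$ for $e^{-z^2}$, erf and GELU, as one sees from their Taylor series and $(j!)^2\le(2j)!\le4^j(j!)^2$.

## 3 The Span of a Random Layer

**Definition 1.** The sequence $(V_m)$ is *asymptotically polynomial* if, for every $\eta\in(0,1)$ and $L>0$ and all sufficiently large $m$, the following holds with probability at least $1-m^{-2}$. The space $V_m$ has dimension $m$, and

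- (i) for every $P\in\mathcal P_{(1-\eta)k}$ there is $v\in V_m$ with $\|v-P\|_\infty\le e^{-Lk}\|P\|_\infty$;
- (ii) for every $v\in V_m$ there is $P\in\mathcal P_{(1+\eta)k}$ with $\|v-P\|_\infty\le e^{-Lk}\|P\|_\infty$.

A comparison of dimensions shows that $k$ cannot be replaced by a larger multiple in (i), or by a smaller multiple in (ii).

**Theorem 1 (Universality).** *Suppose Assumptions 1 and 2 hold, and $R_m\le m^{\kappa/d-\gamma}$ for some $\gamma>0$ and all large $m$. Then $(V_m)$ is asymptotically polynomial. In particular, this holds at every fixed scale.*

The proof compares two effects. Raising the Taylor degree of a neuron by $\eta k$ reduces its coefficients by a factor of about $\Lambda^{-\eta k}$, where $\Lambda=k^\kappa/R_m$. Against this gain stands the inverse of a random Vandermonde-type matrix. Applying an anti-concentration inequality to each row and taking a union bound controls that inverse only by $k^{Ck}$, which is too large. We reduce this to $k^{o(k)}$. If a row were very close to the span of the other rows, its first $\Theta(m)$ derivatives with respect to its weight vector would be close as well. A certain determinant would then be improbably small.

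For Fourier features, a second argument reduces the loss to $e^{O(k)}$ and gives the full range of scales.

**Theorem 2 (Critical Scale).** *Let $\sigma=\cos$, let Assumption 1 hold, and let $w$ be bounded. Then $(V_m)$ is asymptotically polynomial if and only if $R_m=o(m^{1/d})$.*

This range includes the frequency windows of size $(m/\log m)^{1/d}$ used by Ming and Yu (2026).

**Remark 1.** The same conclusion holds for Gaussian kernels $e^{-|x-w_i|^2/(2h^2)}$ with random centers and fixed bandwidth $h$. Their span is $G\cdot V_m$, where $G(x)=e^{-|x|^2/(2h^2)}$, $\sigma=\exp$ and $R_m=h^{-2}$. The biases do not affect this span. Both $G$ and $1/G$ differ from their Taylor polynomials of degree $\eta k$ by $k^{-\Omega(k)}$, so multiplication by $G$ preserves Definition 1.

**Remark 2.** The proofs also give the conditioning of the basis. In Theorem 1, and in Theorem 2 when $R_m=o(m^{1/d})$, almost surely
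$$
\min_{|c|=1}\Big\|\sum_ic_i\varphi_i\Big\|_\infty=\Lambda^{-(1+o(1))k}.
$$
Using the whole span therefore requires very large output weights. Our results concern exact arithmetic. At fixed precision, or under a substantial ridge penalty, the scale can still matter.

## 4 Approximation and Learning

We now measure errors in $L^p(\nu)$. Here $1\le p\le\infty$, and $\nu$ is any probability measure on $\mathcal X$ with a nonzero absolutely continuous part. This includes the uniform measure on any subdomain.

**Theorem 3 (Exact Approximation Error).** *Let $(V_m)$ be asymptotically polynomial. Almost surely, for every $\eta\in(0,1)$ and $L>0$ and all sufficiently large $m$, every $f\in L^p(\nu)$ satisfies*
$$
E_{(1+\eta)k}(f)-e^{-Lk}\|f\|\;\le\; e_m(f)\;\le\; E_{(1-\eta)k}(f)+e^{-Lk}\|f\|. \tag{1}
$$
*On the same event, the following hold for all $f$.*

1. *(**Exact constant**) If $E_t(f)$ is regularly varying, for example $E_t(f)\sim At^{-s}$ with $A>0$, then $e_m(f)/E_k(f)\to1$.*
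2. *(**Exact geometric rate**) $\limsup_m e_m(f)^{1/k}=\limsup_tE_t(f)^{1/t}$.*
3. *(**Inverse theorem**) For $s>0$, $e_m(f)=O(m^{-s/d})$ if and only if $E_t(f)=O(t^{-s})$.*

**Remark 3.** Proposition 1 now transfers to random features in the uniform norm.

- Let $f(x)=\max\{u\cdot x,0\}$ with $u\ne0$. For $t\geq1$, $E_t(f)$ equals $\|u\|_1/2$ times the univariate error for $|x|$. Composing with $u\cdot x$ gives one inequality, and restricting to a suitable diagonal of the cube gives the other. This proves the formula in the introduction. The model gains nothing from $f$ depending on a single direction.
- For $d=1$ and analytic $f$, $\limsup e_m(f)^{1/m}=1/\rho(f)$.
- For $d=1$, the worst error over 1-Lipschitz functions bounded by one is $(1+o(1))\pi/(2m)$. Piecewise linear interpolation at $m$ equispaced points achieves $1/(m-1)$, so the random layer is worse by a factor $\pi/2$.

### 4.1 Risk of Least Squares

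Let $X_1,\dots,X_n$ be uniform on $\mathcal X$, and let $Y_j=f(X_j)+\epsilon_j$ with $f\in L^2$. The noise variables have mean zero and variance $\tau^2>0$. The inputs, noise variables and features are all independent. Let $\hat f$ be the least squares estimator in $V_m$, where $m=m(n)\to\infty$. Let $\mathcal E$ be the expectation over the noise of $\|\hat f-f\|_2^2$. Both this norm and $E_t$ now refer to $L^2$ of the uniform probability measure.

**Theorem 4 (Risk of Least Squares).** *Suppose Assumption 2 holds and $(V_m)$ is asymptotically polynomial.*

1. *(**Exact risk**) If $m^2\log m=o(n)$ and $E_t(f)$ is regularly varying, then*
$$
\mathcal E=(1+o_{\mathbb P}(1))\Big(E_k(f)^2+\frac{\tau^2m}{n}\Big).
$$
2. *(**Breakdown**) If $\sqrt n\,(\log n)^{d+1}\le m\le n$, then $\mathcal E/n^A\to\infty$ in probability, for every $A$ and every $f$.*

If $E_t(f)\sim At^{-s}$ with $s>d/2$, the first part applies at the optimal width $m\asymp n^{d/(2s+d)}$. It gives the rate $n^{-2s/(2s+d)}$ together with its constant. The second part contrasts with proportional high-dimensional asymptotics, where the risk peaks at $m\approx n$ (Mei and Montanari, 2022). The threshold $n\approx m^2$ is familiar from polynomial least squares (Cohen et al., 2013). Our two inclusions show that random features inherit it.

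## 5 Discussion

For the activations considered here, a wide random layer in fixed dimension spans the polynomials to first order in the degree. Within our assumptions, neither the activation nor the weight distribution affects the leading term of the error.

Two cases remain open. The first is tanh and other analytic activations that are not entire. At a fixed scale they cannot satisfy Definition 1: part (ii), applied to a single neuron, and Proposition 1 would force $\sigma$ to be entire. The second is Fourier features at the critical scale $R_m\asymp m^{1/d}$. There Theorem 2 shows that Definition 1 fails, but it does not identify the limiting constants.

# Appendix

## A Notation

Constants $C$ may change between occurrences. They depend on $d$, $\sigma$, the sampling laws and fixed parameters such as $\eta$, but never on $m$ or $R_m$. We always take $m$ large, so powers of $m$ are absorbed into $e^{Ck}$.

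For a vector, $|\cdot|$ is the Euclidean norm. For a multi-index, $|\alpha|$ is its degree. The singular values of a matrix are $s_1\ge s_2\ge\cdots$. For a polynomial $p$, $[p]$ is the largest modulus of a coefficient. The norm $\|\cdot\|_\infty$ is taken over $\mathcal X$, and $\mathcal T_tv$ is the Taylor polynomial of $v$ at $0$ of degree $\lfloor t\rfloor$.

## B Foundation of Polynomial Inequalities

Let $p\in\mathcal P_K$ with $K\ge1$. Expansion in tensor Chebyshev and Legendre polynomials gives, respectively,
$$
[p]\le C^K\|p\|_\infty,\qquad \|p\|_\infty\le(K+1)^d\|p\|_2, \tag{2}
$$
where $\|\cdot\|_2$ refers to the uniform probability measure.

We also use the Remez inequality of Brudnyi and Ganzburg (1973). If $Q\subset\mathbb R^d$ is a convex body and $F\subset Q$ has positive volume, then
$$
\sup_Q|p|\le\Big(\frac{4d\operatorname{vol}Q}{\operatorname{vol}F}\Big)^K\sup_F|p|. \tag{3}
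$$

## C Results on the Span

### C.1 Proof of Universality (Theorem 1)

Put $\Lambda=k^\kappa/R_m$ and $H_{ij}=k^{\kappa j}\sigma^{(j)}(b_i)/j!$. Taylor expansion gives
$$
\varphi_i(x)=\sum_{j\ge0}H_{ij}\,(w_i\cdot x/\Lambda)^j.
$$
By Lemma 1, with probability at least $1-m^{-3}$,
$$
|H_{ij}|\le e^{Ck}\ \text{ for all } j,\qquad |H_{ij}|\ge e^{-Ck}\ \text{ for } j\le2k, \tag{4}
$$
for every $i\le m$. We condition on biases satisfying (4). This does not change the law of the weights. With probability at least $1-m^{-4}$,
$$
\max_{i\le m}\|w_i\|_1\le B:=C\log m. \tag{5}
$$
Since $\Lambda\ge m^\gamma$, we may assume $B/\Lambda\le1/2$.

For an integer $K\le2k$, let $A$ be the $m\times D_K$ matrix with rows $A_i(w_i)$, where
$$
A_i(w)=\big(H_{i,|\alpha|}\,w^\alpha\big)_{|\alpha|\le K}.
$$
This matrix does not involve $R_m$. Write $v_c=\sum_ic_i\varphi_i$. The multinomial formula gives
$$
\mathcal T_Kv_c(x)=\sum_{|\alpha|\le K}\Lambda^{-|\alpha|}\frac{|\alpha|!}{\alpha!}\,(A^\top c)_\alpha\,x^\alpha. \tag{6}
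$$
Summing a geometric series gives, for every $t\ge0$,
$$
\|v_c-\mathcal T_tv_c\|_\infty\le e^{Ck}(B/\Lambda)^t|c|. \tag{7}
$$

**The inner inclusion.** Take $K=\lfloor(1-\eta/2)k\rfloor$. Let $P=\sum p_\alpha x^\alpha\in\mathcal P_{(1-\eta)k}$, and define $y_\alpha=\Lambda^{|\alpha|}p_\alpha\,\alpha!/|\alpha|!$ for $|\alpha|\le K$. By (2),
$$
|y|\le e^{Ck}\Lambda^{(1-\eta)k}\|P\|_\infty.
$$
By Proposition 2, the vector $c=A(A^\top A)^{-1}y$ satisfies $A^\top c=y$ and $|c|\le e^{Ck}|y|$. Then $\mathcal T_Kv_c=P$ by (6). Applying (7) with $t=(1-\eta/2)k$ yields
$$
\|v_c-P\|_\infty\le e^{Ck}B^k\Lambda^{-\eta k/2}\|P\|_\infty. \tag{8}
$$

**The outer inclusion.** Now take $K=\lfloor(1+\eta/2)k\rfloor$, and let $s_*=\min_{|c|=1}|A^\top c|$. Given $c$, put $P=\mathcal T_{(1+\eta)k}v_c$. By (6), $[P]\ge\Lambda^{-K}s_*|c|/\sqrt{D_K}$. Hence (2) gives
$$
\|P\|_\infty\ge e^{-Ck}\Lambda^{-(1+\eta/2)k}s_*|c|. \tag{9}
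$$
Together with (7), this yields
$$
\|v_c-P\|_\infty\le e^{Ck}s_*^{-1}B^{2k}\Lambda^{-\eta k/2}\|P\|_\infty. \tag{10}
$$

**Conclusion.** Proposition 3 gives $s_*\ge k^{-\delta k}$, where we choose $\delta=\eta\gamma d/4$. We have $\Lambda\ge(k^d/d!)^\gamma$ and $\log B=O(\log\log k)$. The factors in (8) and (10) are therefore $k^{-\Omega(k)}$, which proves (i) and (ii). By (9) and (10), $v_c\ne0$ whenever $c\ne0$, so $\dim V_m=m$. The failure probabilities sum to less than $m^{-2}$. ∎

### C.2 Proof of the Critical Scale (Theorem 2)

**Sufficiency.** Here $\kappa=1$ and $\Lambda=k/R_m\to\infty$. Repeat Section C.1 with a constant $B\ge1$, using Proposition 4 in place of Proposition 3. The factors in (8) and (10) become $e^{Ck}\Lambda^{-\eta k/2}$. For every $L$, this is eventually smaller than $e^{-Lk}$.

**Necessity.** Suppose $R_m/k$ is bounded away from zero along a subsequence. On the first coordinate axis, $\varphi_1$ has the form $\cos(\omega t+b_1)$. There is $c_0>0$ such that, along the subsequence, $|\omega|\ge c_0k$ with probability at least $1/2$.

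On this event, let $q=\lfloor2k\rfloor+1$ and $h=\min\{1/q,\pi/|\omega|\}$. The forward difference of order $q$ and step $h$, taken at $t\in[-1,0]$, uses only points of $[-1,1]$. It annihilates $\mathcal P_{2k}$ and has norm $2^q$. It maps the cosine to a cosine of the same frequency and amplitude $(2\sin(|\omega|h/2))^q$. This amplitude is attained in modulus on $[-1,0]$ once $|\omega|\ge\pi$. Thus every $P\in\mathcal P_{2k}$ satisfies
$$
\|\varphi_1-P\|_\infty\ge\sin^q(|\omega|h/2)\ge e^{-Ck}.
$$
Since $\|\varphi_1\|_\infty\le1$, part (ii) would give some $P$ with $\|\varphi_1-P\|_\infty\le2e^{-Lk}$. This is impossible for $L>C$. ∎

**Proof of Remark 2.** The lower bound follows from (9) and (10). For the upper bound, $D_{(1-\eta)k}<m$, so some unit vector $c$ has $\mathcal T_{(1-\eta)k}v_c=0$, and (7) applies. Use the Borel–Cantelli lemma and let $\eta\downarrow0$. ∎

### C.3 Propositions

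In Propositions 2 and 3, the biases are fixed and satisfy (4). The first proof is a sample compression argument in the sense of Littlestone and Warmuth (1986).

**Proposition 2.** *Let $K=\lfloor ak\rfloor$ with $0<a<1$. With probability at least $1-e^{-m}$, $|Ay|\ge e^{-Ck}|y|$ for all $y$.*

*Proof.* Write $D=D_K$, so that $m-D\ge c_0m$ for some $c_0>0$. Each $D\times D$ minor is a nonzero polynomial in the weights. Hence $A$ has rank $D$ almost surely.

For a set $I$ of $D$ rows, let $y_I$ be a unit vector minimizing $|A_Iy|$, chosen measurably from those rows. Then $|A_Iy_I|\le s_D(A)$. Suppose $I$ maximizes $|\det A_I|$. By Cramer's rule, every row of $A$ is a combination of the rows in $I$ with coefficients in $[-1,1]$. For this $I$,
$$
|\langle A_i(w_i),y_I\rangle|\le\sqrt D\,s_D(A)\qquad\text{for all } i.
$$

Now fix any $I$ and condition on its rows. The variables $\langle A_i(w_i),y_I\rangle$, $i\notin I$, are independent. By (4), each is a polynomial in $w_i$ with a coefficient of modulus at least $e^{-Ck}/\sqrt D$. Given $t\in(0,1)$, Lemma 2 provides $C_t$ such that each has modulus at most $\sqrt De^{-C_tk}$ with probability at most $t$. A union bound over $I$ gives
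$$
\mathbb P\big(s_D(A)\le e^{-C_tk}\big)\le2^mt^{c_0m}.
$$
Choose $t$ small enough that this is at most $e^{-m}$. ∎

The next proof starts from the standard reduction to the distance between one row and the span of the others (see Rudelson and Vershynin, 2008).

**Proposition 3.** *Let $K=\lfloor ak\rfloor$ with $1<a\le2$, and let $\delta>0$. With probability at least $1-m^{-3}$, $|A^\top c|\ge k^{-\delta k}|c|$ for all $c$.*

*Proof.* Fix $\varepsilon\in(0,\delta/(12d))$ with $1+\varepsilon^d<a^d$, and put $J=D_{\varepsilon k}$. Then $J\ge\varepsilon^dm$ and $J+m\le D_K$.

Fix $i$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the rows $A_l(w_l)$, $l\ne i$. Define
$$
\Delta_i=|\Pi A_i(w_i)|,\qquad z_\lambda=\partial^\lambda A_i(w_i)/\lambda!\quad\text{for multi-indices } |\lambda|\le\varepsilon k.
$$

*Step 1: some $\Pi z_\lambda$ is not too small.* Form the matrix whose rows are the $A_l(w_l)$, $l\ne i$, followed by the $J$ vectors $z_\lambda$. Choose distinct multi-indices $\alpha_l$, $l\ne i$, with $\varepsilon k<|\alpha_l|\le K$. Let $Q$ be the maximal minor on these columns and on the columns $|\alpha|\le\varepsilon k$.

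Condition on $w_i$, and regard $Q$ as a polynomial in the other weights. The monomial $\prod_{l\ne i}w_l^{\alpha_l}$ arises only when each row $l$ is matched with the column $\alpha_l$. The remaining $J\times J$ block has entries $H_{i,|\alpha|}\binom\alpha\lambda w_i^{\alpha-\lambda}$ if $\alpha\ge\lambda$ componentwise, and zero otherwise. This block is triangular, so the coefficient of the monomial is
$$
\pm\prod_{l\ne i}H_{l,|\alpha_l|}\prod_{|\alpha|\le\varepsilon k}H_{i,|\alpha|}.
$$
Its modulus is at least $e^{-Ckm}$. By Lemma 2, $|Q|\ge e^{-Ckm}$ with probability at least $1-e^{-(m-1)}$.

By the Cauchy–Binet formula, the volume spanned by the rows is at least $|Q|$. On the event (5), each $|A_l(w_l)|\le B^{Ck}$. Gram–Schmidt orthogonalization then bounds the same volume by $B^{Ckm}\max_\lambda|\Pi z_\lambda|^J$. Therefore
$$
\max_\lambda|\Pi z_\lambda|\ge B^{-Ck/\varepsilon^d}. \tag{11}
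$$

*Step 2: $\Delta_i$ controls every $\Pi z_\lambda$.* Let $g\in\mathcal P_K$ and $\zeta=m^{-9}$. Restrict $g$ to a line parallel to the $j$-th axis. If the restriction vanishes identically, so does that of $\partial_jg$. Otherwise $|\partial_jg/g|$ is at most the sum of the reciprocal distances to at most $K$ complex roots. In both cases, the set
$$
\{|\partial_jg|>(K/\zeta)|g|\}
$$
meets the line in a set of length at most $2K\zeta$. By Fubini's theorem, $w_i$ falls in this set and in $[-B,B]^d$ with probability at most $CK\zeta B^{d-1}$.

The projection $\Pi$ is independent of $w_i$. Apply the bound to every coordinate of $w\mapsto\Pi A_i(w)$, all its derivatives of order at most $\varepsilon k$, and every $j$. There are at most $dD_K^2$ cases. Outside the exceptional events, taking one derivative at a time gives
$$
|\Pi z_\lambda|\le(K/\zeta)^{|\lambda|}\Delta_i\le k^{11d\varepsilon k}\Delta_i. \tag{12}
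$$

*Step 3: conclusion.* After a union bound over $i$, the total failure probability, including that of (5), is at most
$$
m^{-4}+me^{-(m-1)}+Cm^3K\zeta B^{d-1}\le m^{-3}.
$$
Since $\log B=o(\log k)$, (11) and (12) give $\min_i\Delta_i\ge k^{-12d\varepsilon k}$. Finally, $|A^\top c|\ge\max_i|c_i|\Delta_i\ge|c|\min_i\Delta_i/\sqrt m$. ∎

For Fourier features, multiplying a column by an even monomial produces a multiple of another column. The next proof uses this in a quantitative form of Castelnuovo's multiplication argument for points in uniform position (see Harris, 1982).

**Proposition 4.** *Under the assumptions of Theorem 2, let $K=\lfloor ak\rfloor$ with $1<a\le2$. With probability at least $1-2m^{-3}$ over the weights and biases, $|A^\top c|\ge e^{-Ck}|c|$ for all $c$.*

*Proof.* Let $u_{ij}=\cos b_i$ for even $j$ and $u_{ij}=\sin b_i$ for odd $j$. Then $H_{ij}=\pm(k^j/j!)u_{ij}$, with a sign that depends only on $j$. For $j\le2k$ we have $k^j/j!\ge4^{-k}$. It is therefore enough to treat the matrix $\tilde A=(u_{i,|\alpha|}w_i^\alpha)$. By Assumption 1, all $|u_{ij}|\ge m^{-6}$ with probability at least $1-m^{-3}$. We condition on such biases.

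*Step 1: a bound for all sets of rows.* Order the multi-indices by degree. The first $N$ of them have degree at most $(d!N)^{1/d}$. For a set $I$ of $N$ rows, define the square matrices
$$
U_I=(u_{i,|\alpha|}w_i^\alpha),\qquad Z_I=(w_i^{2\alpha}),
$$
where $i\in I$ and $\alpha$ runs over the first $N$ multi-indices. Each determinant has a coefficient of modulus at least $m^{-6N}$. Put
$$
\psi(N)=N^{1/d}\log(em/N)+\log m.
$$
Apply Lemma 2 with $t=\frac{N}{em}m^{-5/N}$, so that $\binom mNt^N\le m^{-5}$. With probability at least $1-2m^{-4}$, for all $N$ and $I$, both determinants have modulus at least $e^{-CN\psi(N)}$. Since $w$ is bounded, both operator norms are at most $e^{C\psi(N)}$. The inequality $|\det|\le s_1^{N-q-1}s_{N-q}^{q+1}$ now gives
$$
\min\{s_{N-q}(U_I),\,s_{N-q}(Z_I)\}\ge\exp\Big(-\frac{CN\psi(N)}{q+1}\Big),\qquad0\le q<N. \tag{13}
$$
The rest of the proof is deterministic.

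*Step 2: the entries of a near-null vector cannot drop quickly.* Fix $\delta\in(0,1/5]$ with $1+2(4\delta)^{1/d}\le a$. Given $c$, put $\xi=|\tilde A^\top c|$. Let $c_1^*\ge\dots\ge c_m^*$ be the ordered moduli of its entries, and set $c_{m+1}^*=0$. We claim that for $2\le N\le m$ and $q=\lfloor\delta N\rfloor$,
$$
c^*_{N-q-1}\le e^{C\psi(N)}\max\{\xi,c^*_{N+1}\}. \tag{14}
$$

Let $I$ index the $N$ largest entries, and put $S=\operatorname{diag}(c_i)_{i\in I}$. Let $Z=(w_i^{2\lambda})$, where $i\in I$ and $\lambda$ runs over the first $3q+2$ multi-indices. Note that $\delta N\le3q+2\le N$, so $\psi(3q+2)\le C\psi(N)$. Applying (13) to $U_I$ and to a square submatrix of $Z$ shows that $s_{N-q}(U_I)$ and $s_{2q+2}(Z)$ are at least $e^{-C\psi(N)}$.

Consider three subspaces of $\mathbb R^I$:

- the span of the top $2q+2$ left singular vectors of $Z$;
- the vectors supported on the $N-q-1$ largest entries of $c$, of codimension $q+1$;
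- the vectors $z$ such that $Sz$ lies in the span of the top $N-q$ left singular vectors of $U_I$, of codimension at most $q$.

They share a nonzero vector $z$. Write $z=Zy$ with $|y|\le|z|/s_{2q+2}(Z)$. Evaluating at $y$ gives
$$
\|U_I^\top SZ\|_{\rm op}\ge s_{N-q}(U_I)\,c^*_{N-q-1}\,s_{2q+2}(Z)\ge e^{-C\psi(N)}c^*_{N-q-1}.
$$

On the other hand, our choice of $\delta$ ensures $|\alpha|+2|\lambda|\le K$. The $(\alpha,\lambda)$ entry of $U_I^\top SZ$ is therefore
$$
(\tilde A^\top c)_{\alpha+2\lambda}-\sum_{i\notin I}c_i\,u_{i,|\alpha|}\,w_i^{\alpha+2\lambda}.
$$
Its modulus is at most $\xi+me^{CN^{1/d}}c^*_{N+1}$. The operator norm is at most $N$ times this bound, which proves (14).

*Step 3: iteration.* Set $N_0=m$ and $N_{l+1}=N_l-\lfloor\delta N_l\rfloor-1$, until the value $1$ is reached. Then $N_l\le(1-\delta)^lm$, so there are $O(\log m)$ steps. Since $N^{1/d}\log(em/N)\le Cm^{1/d}(N/m)^{1/(2d)}$,
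$$
\sum_l\psi(N_l)\le C(m^{1/d}+\log^2m)\le Ck.
$$
Apply (14) along this sequence, using $c^*_{N_0+1}=0$ and $c^*_{N_l+1}\le c^*_{N_l}$. We obtain $|c|/\sqrt m\le c_1^*\le e^{Ck}\xi$. ∎

### C.4 Auxiliary Lemmas

**Lemma 1.** *Under Assumptions 1 and 2, (4) holds for all $i\le m$ with probability at least $1-m^{-3}$.*

*Proof.* For $x\ge0$ and $y=(2x)^{1/\kappa}$, we have $x^j(j!)^{-\kappa}=2^{-j}(y^j/j!)^\kappa\le2^{-j}e^{\kappa y}$. Assumption 2 thus gives $|\sigma(z)|\le C\exp(C|z|^{1/\kappa})$ on $\mathbb C$.

Put $r=k^\kappa$ and $g_j(z)=r^j\sigma^{(j)}(z)/j!$, so that $H_{ij}=g_j(b_i)$. Cauchy's estimate on circles of radius $r$ gives $|g_j|\le\Gamma:=e^{Ck}$ on $|z|\le r$, for every $j$.

Now let $j\le2k$. There is $z_0$ on the unit circle with
$$
|g_j(z_0)|\ge\max\{|g_j(0)|,|g_j'(0)|\}\ge C^{-j-1}(k^j/j!)^\kappa\ge e^{-Ck}.
$$
Let $\zeta_1,\dots,\zeta_N$ be the zeros of $g_j$ in $|z|<\sqrt r$, with multiplicity, and write
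$$
g_j(z)=\Gamma\,G(z)\prod_{l=1}^N\frac{r(z-\zeta_l)}{r^2-\bar\zeta_lz}.
$$
By the maximum principle, $|G|\le1$ on $|z|\le r$. At $z_0$, each factor of the product has modulus at most $3/\sqrt r$. It follows that $N\le Ck/\log k$ and $|G(z_0)|\ge e^{-Ck}$. The function $-\log|G|$ is nonnegative and harmonic on $|z|<\sqrt r$. Harnack's inequality gives $|G|\ge e^{-Ck}$ on $|z|\le\sqrt r/2$.

If $|b|\le\sqrt r/2$ and $b$ is at distance at least $m^{-7}$ from every $\zeta_l$, then
$$
|g_j(b)|\ge e^{-Ck}\big(m^{-7}/(2r)\big)^N\ge e^{-C'k}.
$$
The probability that these conditions fail for some $b_i$ and some $j\le2k$ is at most $m\,\mathbb P(|b|>\sqrt r/2)+Ck^2m^{-6}\le m^{-3}$. ∎

**Lemma 2.** *Under Assumption 1, there is $C_0$ with the following property. Let $Q(w_1,\dots,w_N)$ be a nonzero polynomial of degree at most $K\ge1$ in each block $w_i\in\mathbb R^d$. Then, for all $t>0$,*
$$
\mathbb P\big(|Q|\le[Q]\,(t/C_0)^{4KN}\big)\le t^N.
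$$

*Proof.* Let $0\ne p\in\mathcal P_K$, $0<u<1$ and $M\ge1$. Apply (3) on $[-M,M]^d$ and use Assumption 1 to get
$$
\mathbb P\big(|p(w)|\le u^K\|p\|_\infty\big)\le Ce^{-cM}+CM^du.
$$
With $M=1+c^{-1}\log(1/u)$, the right side is at most $C\sqrt u$. Integrating this tail bound and using (2) gives
$$
\mathbb E|p(w)|^{-1/(4K)}\le C_0[p]^{-1/(4K)}.
$$

Choose a monomial $w_1^{\alpha_1}\cdots w_N^{\alpha_N}$ whose coefficient has modulus $[Q]$. Let $Q'(w_1,\dots,w_{N-1})$ be the coefficient of $w_N^{\alpha_N}$ in $Q$, so that $[Q']=[Q]$. Conditioning on $w_1,\dots,w_{N-1}$ gives $\mathbb E|Q|^{-1/(4K)}\le C_0\,\mathbb E|Q'|^{-1/(4K)}$. By induction, $\mathbb E|Q|^{-1/(4K)}\le C_0^N[Q]^{-1/(4K)}$. Markov's inequality gives the claim. ∎

## D Results on Approximation and Learning

### D.1 Proof of the Exact Approximation Error (Theorem 3)

Apply the Borel–Cantelli lemma for rational $\eta$ and integer $L$. Almost surely, (i) and (ii) then hold eventually for every $\eta$ and $L$.

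There is a set of positive volume on which $\nu$ dominates a positive multiple of Lebesgue measure. By Markov's inequality, $|P|\le C\|P\|_{L^1(\nu)}$ on at least half of this set. Hence (3) gives
$$
\|P\|_\infty\le e^{Ck}\|P\|\qquad\text{for all }P\in\mathcal P_{2k}.
$$
Since $L$ is arbitrary, (i) and (ii) also hold with the $L^p(\nu)$ norm on both sides.

A best approximation $P\in\mathcal P_{(1-\eta)k}$ of $f$ has $\|P\|\le2\|f\|$. Applying (i) to it gives the upper bound in (1). A best approximation $v\in V_m$ has $\|v\|\le2\|f\|$, and the polynomial supplied by (ii) has $\|P\|\le2\|v\|$. This gives the lower bound. The numerical factors are absorbed by increasing $L$.

For part 1, let $-s$ be the index of regular variation. Then $E_{(1\pm\eta)k}(f)/E_k(f)\to(1\pm\eta)^{-s}$ and $e^{-k}=o(E_k(f))$. Divide (1) by $E_k(f)$, let $m\to\infty$, and then let $\eta\downarrow0$.

For parts 2 and 3, note that $E_t$ is nonincreasing and that the ratio of consecutive values of $k$ tends to one. Write $q=\limsup_tE_t(f)^{1/t}$. Since $L$ is arbitrary, (1) places $\limsup_me_m(f)^{1/k}$ in $[q^{1+\eta},q^{1-\eta}]$. Letting $\eta\downarrow0$ proves part 2. Part 3 follows from (1) with $\eta=1/2$. ∎

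### D.2 Proof of the Risk of Least Squares (Theorem 4)

Condition on features that satisfy Definition 1 with $\eta=1/2$ and $L=2$. Let $u=(u_1,\dots,u_m)^\top$ be an orthonormal basis of $V_m$, and let $g$ be the residual of $f$ after projection onto $V_m$. Define
$$
G=\frac1n\sum_{j=1}^nu(X_j)u(X_j)^\top,\qquad z=\frac1n\sum_{j=1}^nu(X_j)g(X_j).
$$
The function $\det(u_l(x_j))_{l,j\le m}$ is analytic and not identically zero, so $G$ is almost surely invertible when $n\ge m$. The normal equations give
$$
\mathcal E=e_m(f)^2+|G^{-1}z|^2+\frac{\tau^2}n\operatorname{tr}G^{-1}. \tag{15}
$$

**Exact risk.** By (ii) and (2), $\|v\|_\infty\le Cm\|v\|_2$ for all $v\in V_m$. Equivalently, $\sup_x|u(x)|^2\le Cm^2$. The matrix Chernoff inequality (Tropp, 2012), in the form used by Cohen et al. (2013), states that
$$
\mathbb P(\|G-\mathrm{Id}\|_{\rm op}>t)\le2m\exp\Big(-\frac{nt^2}{3\sup_x|u(x)|^2}\Big),\qquad0<t<1.
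$$
Thus $\|G-\mathrm{Id}\|_{\rm op}\to0$ in probability when $m^2\log m=o(n)$. The vector $z$ is an average of independent centered vectors, so
$$
\mathbb E|z|^2\le Cm^2e_m(f)^2/n=o(e_m(f)^2).
$$
By (15), $\mathcal E=(1+o_{\mathbb P}(1))(e_m(f)^2+\tau^2m/n)$. Theorem 3 allows us to replace $e_m(f)$ by $E_k(f)$.

**Breakdown.** Let $\bar x=(x_1+\dots+x_d)/d$ and $h=(n\log n)^{-1/d}$. A uniform point has $|\bar x|>1-h$ with probability at most $2(dh/2)^d$. With probability tending to one, no sample point does.

Let $\ell=\lfloor k/2\rfloor$ and $P(x)=T_\ell(\bar x/(1-h))$, where $T_\ell$ is the Chebyshev polynomial. Then $|P(X_j)|\le1$ for all $j$, and for large $n$,
$$
\tfrac12e^{\ell\sqrt h}\le\|P\|_\infty\le e^k.
$$
By (i) and (2), some $v\in V_m$ satisfies $|v(X_j)|\le2$ for all $j$ and $\|v\|_2\ge e^{\ell\sqrt h}/(Cm)$. The least eigenvalue of $G$ is at most $4/\|v\|_2^2$, so (15) gives
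$$
\mathcal E\ge\frac{\tau^2e^{2\ell\sqrt h}}{Cnm^2}.
$$
When $\sqrt n(\log n)^{d+1}\le m\le n$, we have $\ell\sqrt h\ge C^{-1}(\log n)^{1+1/(2d)}$ and $nm^2\le n^3$. The lower bound therefore exceeds every power of $n$. ∎
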